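# Short Proofs of an Approximation Scheme for Covering Points with Equal Balls in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two short proofs are given that $n$ points in a Euclidean space of fixed dimension $d$ can be covered, in time polynomial for each fixed integer $l\ge1$, by at most $(1+1/l)^d$ times the minimum number of balls of a prescribed diameter. Real arithmetic has unit cost. The first proof uses no partition of space: a cover that admits no small improving exchange is compared with an optimal cover around every point, and the comparison is integrated. The running time is $n^{O(l^d)}$, with a larger constant in the exponent than that of Hochbaum and Maass when $d$ is small. The second proof keeps their algorithm and reduces its error analysis to one count. It attains their time bound for all $d$ and $l$, with $l\sqrt d$ rounded up as their own argument requires.

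**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Covering with balls, local search, double counting, polynomial approximation scheme

## 1. Introduction

This paper simplifies the proof of a classical result on *covering with balls*. Given $n$ points in $\mathbb R^d$, one seeks as few balls of diameter $D$ as possible that together contain them. The problem models the placement of facilities of limited range, and it is NP-hard already in the plane [7]. Hochbaum and Maass [11, Theorem 3.1] give, for every $d\ge1$ and every integer $l\ge1$, an algorithm with performance ratio at most $(1+1/l)^d$ and running time

$$O\big(l^d\,K\,(2n)^{dK+1}\big),\qquad K=\lceil l\sqrt d\,\rceil^d. \tag{1.1}$$

Here $K$ counts the balls used to cover a cube of side $lD$. It is printed in [11] as $(l\sqrt d)^d$, but the argument there needs the rounding (see the remark in Section 4). We therefore take (1.1) as the statement to be proved.

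The original proof applies a shifting lemma once in each coordinate. Baker [2] found a related method for planar graphs. The simplest earlier proof known to us uses a randomly shifted grid [9]. It estimates the probability that an optimal ball is cut, charges for the resulting pieces, and must then be derandomized. Neighborhood growing, as in Nieberg and Hurink [13], avoids grids but puts logarithmic factors into the exponent. Faster schemes based on shifting are given by Gonzalez [8] and by Cáceres et al. [4], who also show that time $n^{O(l^{d-1})}$ is optimal for $d\ge2$ under Gap-ETH.

Local search was shown to yield geometric approximation schemes by Mustafa and Ray [12] and by Chan and Har-Peled [5]. Bhattiprolu and Har-Peled [3] extended it to piercing fat objects, which includes the present problem. These analyses rest on separator theorems.

Our main contribution is to replace such machinery, for equal balls, by the triangle inequality and one integration. No grid, shift, separator, or class of boundary balls appears. The closest precedent we know is the work of Fejes Tóth, Kuperberg, and Kuperberg [6, Section 5] on coverings of the whole space. They study coverings that admit no small exchange, note that their densities approach the optimum as larger exchanges are excluded, and average over translates of a region. We have not seen this averaging used to bound the ratio of local search on finite point sets.

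Section 2 proves the "volume lemma," and Section 3 derives an approximation scheme from it. This scheme has the stated ratio for all $d$ and $l$, but in low dimensions its exponent exceeds that of (1.1). Section 4 therefore gives a second proof, which attains (1.1) in every case. The algorithm there is that of [11], and only the analysis is shortened. The one outside result needed in either proof is Helly's theorem.

We scale so that $D=1$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and a *ball* of unspecified size has radius $1/2$. The input set is $N$, with $|N|=n\ge2$. A cover is identified with its set of centers, and OPT is a minimum cover of $N$. Arithmetic operations, comparisons, square roots, and rounding of reals take one step each. Constants in $O(\cdot)$ depend only on $d$.

## 2. The Exchange Strategy

The strategy is to replace a few balls of a cover by fewer balls for as long as this is possible. Call a finite cover of $N$ *$k$-stable* if, for $0\le j\le k$, no $j+1$ of its balls can be replaced by at most $j$ balls without uncovering a point of $N$.

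**LEMMA 2.1 (THE VOLUME LEMMA).** *Let $l\ge1$ be an integer and let $k=(4l+3)^d$. Every $k$-stable cover $A$ satisfies*

$$|A|\le\Big(1+\frac1l\Big)^d\,|\mathrm{OPT}|. \tag{2.1}$$

PROOF. For $x\in\mathbb R^d$ put

$$A_x=A\cap B(x,l),\qquad \mathrm{OPT}_x=\mathrm{OPT}\cap B(x,l+1).$$

Let $E_x$ be the set of points of $N$ left uncovered when $A_x$ is removed from $A$, and let $j$ be the size of a minimum cover of $E_x$.

Since $E_x\subseteq B(x,l+\frac12)$, the set $\mathrm{OPT}_x$ covers $E_x$, and so $j\le|\mathrm{OPT}_x|$. Also $j\le k$. Indeed, a maximal subset of $E_x$ with mutual distances greater than $\frac12$ is a cover of $E_x$, and the balls of radius $\frac14$ about its points are disjoint and lie in $B(x,l+\frac34)$.

If $A_x$ had more than $j$ members, any $j+1$ of them could be replaced by a minimum cover of $E_x$, contrary to stability. Hence

$$|A_x|\le|\mathrm{OPT}_x|\qquad\text{for every }x\in\mathbb R^d. \tag{2.2}$$

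Integrate over $x$. A center $a\in A$ is counted on the left exactly when $x\in B(a,l)$, and a center $o\in\mathrm{OPT}$ is counted on the right exactly when $x\in B(o,l+1)$. After division by the volume of $B(0,1)$ we obtain

$$l^d\,|A|\le(l+1)^d\,|\mathrm{OPT}|.$$

Q.E.D.

## 3. A Polynomial Approximation Scheme without Partitions

To search for exchanges we need a finite list of centers. The next lemma is standard, and its planar case is used in [11]. We give a proof valid in every dimension and for degenerate inputs. It uses Helly's theorem [10]: *if finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point.*

**LEMMA 3.1.** *For a set $X$ of $m\ge1$ points in $\mathbb R^d$, one can compute in $O(m^d)$ steps a list $C(X)$ of at most $m^d$ centers such that every subset of $X$ that fits in a ball fits in a ball with a listed center.*

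PROOF. For $T\subseteq X$ let $F(T)=\bigcap_{p\in T}B(p,\frac12)$, with $F(\emptyset)=\mathbb R^d$. Let $\Sigma(T)\subseteq F(T)$ consist of the points at distance exactly $\frac12$ from every member of $T$. Measure height by the last coordinate.

For each $T$ with $1\le|T|\le d$ and $\Sigma(T)\ne\emptyset$, list one lowest point of $\Sigma(T)$. There are at most $m^d$ sets $T$ to examine. Subtracting one defining equation from the others exhibits $\Sigma(T)$ as the intersection of a sphere with an affine subspace. Each $T$ therefore takes constant time, by linear algebra and square roots.

Suppose that a nonempty $S\subseteq X$ fits in a ball. Let $c$ be a lowest point of $F(S)$, and let $H$ be the open half-space of points lower than $c$. We show that $c$ is listed.

The balls $B(p,\frac12)$, $p\in S$, have a common point, but none in $H$. By Helly's theorem there is $T\subseteq S$ with $|T|\le d$ and $F(T)\cap H=\emptyset$. Choose $T$ minimal; it is nonempty. If $c$ were interior to $B(p,\frac12)$ for some $p\in T$, a short step from $c$ toward a point of $F(T\setminus\{p\})\cap H$ would land in $F(T)\cap H$. Hence $c\in\Sigma(T)$, and the point $c'$ listed for $T$ has the same height as $c$. If $c'\ne c$, their midpoint is interior to $F(T)$ and can be lowered into $F(T)\cap H$. Thus $c'=c$. Q.E.D.

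**THEOREM 3.2.** *Fix $d\ge1$. For every integer $l\ge1$, a cover of $N$ by at most $(1+1/l)^d|\mathrm{OPT}|$ balls can be found in $O(n^{(d+1)k+4})$ steps, where $k=(4l+3)^d$.*

PROOF. Start with $A=N$. For $0\le j\le k$, try replacing each set of $j+1$ members of $A$ by each $j$-tuple from $C(N)$, repetitions allowed. Whenever the result is a cover, adopt it and begin a new round. Stop when no trial succeeds. By Lemma 3.1 the final cover is $k$-stable, so Lemma 2.1 gives the ratio.

Each success decreases $|A|$, so there are at most $n$ rounds. A round has $O(n^{k+1}\cdot n^{dk})$ trials, and a trial takes $O(n^2)$ steps. Q.E.D.

This completes the first proof. For $d\ge50$ it meets (1.1), even without the rounding. In that range $4l+3\le7l$ gives $(l\sqrt d)^d\ge(50/49)^{25}k\ge\frac32k$, and hence $(d+1)k+4\le d(l\sqrt d)^d+1$.

In lower dimensions the enumeration can be replaced by a faster exact method. The following corollary is not used elsewhere. It relies on a result of Agarwal and Procopiuc [1]: for fixed $d\ge2$, one can find $j$ equal Euclidean balls of least radius covering $n$ given points in $n^{O(j^{1-1/d})}$ steps.

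**COROLLARY 3.3.** *For fixed $d\ge2$, the exchange strategy attains the ratio $(1+1/l)^d$ in $n^{O(l^{d-1})}$ steps. This is within (1.1), rounded or not, once $l$ is sufficiently large in terms of $d$.*

PROOF. Start again with $A=N$. In each round apply Lemma 3.1, rescaled to radius $l$, to the current set $A$. It lists at most $n^d$ points $y$ such that every $A_x$ is contained in some $A_y$. For each listed $y$, find a minimum cover of $E_y$ by using [1] with $j\le k$. If this cover is smaller than $A_y$, substitute it for $A_y$ and begin a new round. There are at most $n$ rounds, and $k^{1-1/d}=O(l^{d-1})$, which gives the time bound.

If $A_x\subseteq A_y$, then $(A_y\setminus A_x)\cup\mathrm{OPT}_x$ covers $E_y$. At termination this set has at least $|A_y|$ members. Thus (2.2) holds, and integration gives (2.1). Q.E.D.

## 4. Application of Double Counting to the Original Time Bound

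The ratio $(l+1)^d/l^d$ also arises when we sum over the integer translates of a cube. Counting all these translates together analyzes the algorithm of [11] in one step, without induction on the dimension, probabilities, or a distinction between cut and uncut balls. The count is a condensed form of the shifting argument and may well be folklore. Of the preceding results, only Lemma 3.1 is needed.

**THEOREM 4.1 (HOCHBAUM AND MAASS).** *Fix $d\ge1$. For every integer $l\ge1$, a cover of $N$ by at most $(1+1/l)^d|\mathrm{OPT}|$ balls can be found in $O(l^dK\,n^{dK+1})$ steps, where $K=\lceil l\sqrt d\,\rceil^d$.*

PROOF. For $z\in\mathbb Z^d$ let $Q_z=z+[0,l)^d$, and let $f(z)$ be the size of a minimum cover of $N\cap Q_z$. Grouped by the residue of $z$ modulo $l$, these cubes form $l^d$ tilings of space. Cover the points in each cube optimally. Each tiling then yields a cover of $N$, and we output the smallest one, $A$.

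An interval $[a,a+1]$ meets $[t,t+l)$ exactly when $a-l<t\le a+1$, which holds for $l+1$ integers $t$. A ball therefore meets at most $(l+1)^d$ of the cubes. The balls of OPT that meet $Q_z$ cover $N\cap Q_z$, so

$$l^d\,|A|\;\le\;\sum_{z\in\mathbb Z^d}f(z)\;\le\;(l+1)^d\,|\mathrm{OPT}|. \tag{4.1}$$

It remains to count steps. Each $Q_z$ splits into $K$ cubes of side at most $1/\sqrt d$, each contained in a ball, so $f(z)\le K$. If $Q_z$ contains $m\ge1$ input points, Lemma 3.1 shows that a minimum cover occurs among the nonempty subsets of $C(N\cap Q_z)$ of size at most $K$. There are at most $m^{dK}$ such subsets, and each is tested in $O(Km)$ steps.

For one tiling, the points are grouped by cube in $O(n^2)$ steps, and empty cubes are ignored. The numbers $m$ sum to $n$, so the tiling costs $O(Kn^{dK+1})$ steps. There are $l^d$ tilings. Q.E.D.

*Remark.* The proof in [11] assumes that $(l\sqrt d)^d$ balls cover a cube of side $l$. For $d=2$ and $l=1$, this would mean that two disks of diameter 1 cover a unit square. To contain all four corners, the disks must have two opposite sides as diameters, and they then miss the midpoints of the other two sides. This is why (1.1) is stated with rounding. The unrounded bound follows from the results above when $d$ is a perfect square, when $d\ge50$, or when $l$ is large in terms of $d$. We make no claim about it in the remaining cases.

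## 5. Conclusion

An approximation scheme for covering with equal balls needs no decomposition of space, either in the algorithm or in its analysis. A stable cover has no more centers within distance $l$ of any point than an optimal cover has within distance $l+1$, and the performance ratio is the quotient of the two volumes. The proof of Lemma 2.1 holds unchanged in every norm on $\mathbb R^d$.

The exchange strategy works in regions of width $2l+1$, whereas a tiling uses regions of width $l$. For small $d$ and $l$ we reach (1.1) only through the tilings of Section 4. It would be interesting to know whether an equally short argument without partitions attains that bound in all cases.
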